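# Decentralized Optimization on Arbitrary Time-Varying Directed Graphs: Near-Optimal Rates Without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents that minimize the average of nonsmooth convex functions by exchanging sparsified messages over a time-varying directed network. Chen, Hashemi and Vikalo obtained the rate $\mathcal O(\ln T/\sqrt T)$ for this problem under a spectral gap assumption. We remove that assumption and determine, up to logarithmic factors, what each individual network allows. To every sequence of sparsified directed graphs we attach a combinatorial quantity $\Lambda_T$. When the sequence is known, our algorithm has error $\mathcal O(1/\sqrt T+\ln n\ln^2T/\Lambda_T)$. For block sparsification in high dimension, every support-respecting algorithm has error $\Omega(1/\Lambda_T)$ on the same sequence. On unknown jointly connected networks, the algorithm has error $4/\sqrt T+\mathcal O(1/T)$. The main tool is a multiscale primal-dual method that needs only approximate averages. These may be biased, may differ between agents, and may converge as slowly as $1/t$.

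## 1 Introduction

Many tasks in learning, estimation and control ask a group of agents to solve

$$\min_{\mathbf x\in\mathbb R^d}\Big[f(\mathbf x):=\frac1n\sum_{i=1}^nf_i(\mathbf x)\Big],\tag{1}$$

where the convex function $f_i$ is available only to agent $i\in[n]$. The agents communicate over directed links that change from round to round.

Subgradient-push [2] solves (1) on such networks at the rate $\mathcal O(\ln T/\sqrt T)$, with a constant that can be exponential in $n$. The logarithm was later removed [3]. On fixed undirected graphs, primal-dual methods confine the network to a term of order $1/T$ [4, 5]. The closest result to ours is that of Kovalev, Borodich, Gasnikov and Feoktistov [6]. They obtain $\mathcal O(1/\sqrt T+\chi/T)$ on time-varying networks whose gossip matrices preserve the average and contract the squared disagreement by $1-1/\chi$ in every round. The matching lower bounds in [4, 6] concern specially constructed graphs. They do not say what can be achieved on a given network.

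Limited bandwidth adds a further difficulty. With a server and compression ratio $q$, the methods of [7, 8] have error $\mathcal O(1/\sqrt{qT})$. For time-varying directed graphs, Chen, Hashemi and Vikalo [1] treat an entry dropped by sparsification as a failed link. They obtain $\mathcal O(\ln T/\sqrt T)$ assuming that, for every entry, a perturbed product of $\mathcal B$ consecutive mixing matrices has a spectral gap. Such an assumption is governed by the worst-connected agent.

In this paper we show that a spectral gap is not needed. Reaching accuracy $\varepsilon$ requires only about $\delta/\varepsilon$ averages of relative accuracy $\delta$, for each dyadic $\delta$ between $\varepsilon$ and $1$ (Theorem 1). This leads to upper and lower bounds that match, up to logarithms, on every graph sequence (Theorems 2 and 3). One consequence is that the mean delay between two agents can replace the worst delay, which can improve the network term by a factor of nearly $n$.

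## 2 Problem Setting

Let $n\ge2$, and let communication take place in rounds $t=1,\dots,T$, where $T\ge2$. In each round a sparsifier selects some of the $d$ entries for each agent. As in [1], the agent broadcasts two real numbers per selected entry.

Entry $m$ therefore has its own directed graph $\mathcal G_m(t)$. It contains the edge $i\to i'$ when that link is present in round $t$ and agent $i$ sends entry $m$. We allow any sequence of such graphs, including any realization of the random sparsifier of [1].

A *window* is a possibly empty set of consecutive rounds. Agent $i$ *reaches* $i'$ in entry $m$ during a window if $i=i'$, or if a path from $i$ to $i'$ uses edges of $\mathcal G_m$ at strictly increasing rounds of the window.

It will be useful to weight the agents by a probability vector $\nu$ with positive entries. For collections $\mathbf v=(\mathbf v_1,\dots,\mathbf v_n)$ of local vectors, define

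$$\langle\mathbf v,\mathbf v'\rangle=\sum_i\nu_i\,\mathbf v_i^\top\mathbf v_i',\qquad(A\mathbf v)_i=\sum_{i'}\nu_{i'}\mathbf v_{i'},\qquad\Pi=I-A,\qquad\kappa_\nu^2=\sum_i\frac1{n^2\nu_i}.$$

We write $\|\cdot\|$ for the corresponding norm and $|\cdot|$ for the Euclidean norm of one vector. Both $A$ and $\Pi$ are orthogonal projections. We have $\kappa_\nu\ge1$, with equality for uniform weights. The weights are a design parameter and do not change the objective (1).

## 3 Multiscale Time-Varying Decentralized Optimization

The algorithm uses the network only through the following operation.

**Definition 1.** A *$\delta$-average* of $\mathbf v$ is a collection $\hat{\mathbf v}$, with $\hat{\mathbf v}_i$ known to agent $i$, such that

$$\mathbb E\|\hat{\mathbf v}-A\mathbf v\|^2\le\delta^2\|\mathbf v\|^2.$$

The expectation is over any randomness of the averaging routine, conditional on the past.

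Nothing is required about bias, agreement or conservation of the sum. In particular, a small set of agents may be cut off entirely, and repeating the operation need not improve its accuracy.

By rescaling, we describe the algorithm for $1$-Lipschitz functions whose average has a minimizer in the unit ball. It runs $N=2^L$ iterations, with $L\ge1$. In iteration $k$, agent $i$ produces a primal-dual pair $\mathbf z_i^k=(\mathbf x_i^k,\mathbf y_i^k)\in\mathbb R^{2d}$. We set $\mathbf z^k=\mathbf 0$ for $k\le0$.

*Epoch $j$ of level $\ell$* consists of the iterations $(j-1)2^\ell<k\le j2^\ell$. Thus iteration $k$ lies in epoch $j_\ell(k)=\lceil k/2^\ell\rceil$. Let $\bar{\mathbf z}_{\ell,j}$ be the time average of $\mathbf z^k$ over that epoch; it vanishes for $j\le0$.

At the start of epoch $j$ of level $\ell<L$, the agents locally form

$$\mathbf v_{\ell,j}=\begin{cases}2\,(\bar{\mathbf z}_{\ell,j-1}-\bar{\mathbf z}_{\ell+1,\,j/2-1}),&j\text{ even},\\[2pt]\bar{\mathbf z}_{\ell,j-1}-\bar{\mathbf z}_{\ell+1,\,(j+1)/2-2},&j\text{ odd}.\end{cases}\tag{2}$$

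They compute a $\delta_\ell$-average $\hat{\mathbf v}_{\ell,j}$ and set $\mathbf r_{\ell,j}=\mathbf v_{\ell,j}-\hat{\mathbf v}_{\ell,j}$, with $\mathbf r_{\ell,0}=\mathbf 0$. Let $\Omega(\mathbf x,\mathbf y)=(\mathbf y,-\mathbf x)$. The coupling term of iteration $k$ is

$$\mathbf g^k=\Omega\sum_{\ell=0}^{L-1}\big(\mathbf r_{\ell,j_\ell(k)}-\mathbf r_{\ell,j_\ell(k)-1}\big).\tag{3}$$

With exact averages, (3) equals $\Omega\Pi(2\mathbf z^{k-1}-\mathbf z^{k-2})$, the reflected step of [9]. With inexact averages, an error made in one epoch is subtracted in the next. It therefore interacts only with the movement of the iterates on that time scale.

To control this movement, we add one proximal term per level:

$$\varphi_i^k(\mathbf z)=(\mathbf g_i^k)^\top\mathbf z+\sum_{\ell=0}^{L-1}\frac{\gamma_\ell}{2^\ell}\,\big|\mathbf z-(\bar{\mathbf z}_{\ell,j_\ell(k)-1})_i\big|^2,\qquad\gamma_\ell=3\cdot2^\ell\delta_\ell+\mathbb 1_{\{\ell=0\}}.\tag{4}$$

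This function splits as $\varphi_{i,x}^k(\mathbf x)+\varphi_{i,y}^k(\mathbf y)$. The primal variable is updated by $J$ steps of the form

$$\mathbf u_i\leftarrow\arg\min_{\mathbf u}\Big\{\nabla f_i(\mathbf u_i)^\top\mathbf u+n\nu_i\kappa_\nu\,\varphi_{i,x}^k(\mathbf u)+\frac{|\mathbf u-\mathbf u_i|^2}{2\alpha}\Big\},\qquad\alpha=\frac1{2\sqrt{NJ}},\tag{5}$$

where $\nabla f_i$ denotes a subgradient.

> **Algorithm 1: Multiscale Primal-Dual Subgradient Method**
>
> 1. **Input:** $\nu$, $L$, $J$, $\delta_0,\dots,\delta_{L-1}$. Set $\mathbf u_i=\mathbf 0$ for all $i$.
> 2. **For** $k=1,\dots,N$:
>    - For each level $\ell<L$ at which an epoch $j$ starts, form (2) and compute $\mathbf r_{\ell,j}$.
>    - Form $\mathbf g^k$ by (3) and set $\mathbf y_i^k=\arg\min\varphi_{i,y}^k$.
>    - Apply (5) $J$ times, and let $\mathbf x_i^k$ be the mean of the $J$ new values of $\mathbf u_i$.
> 3. **Output:** $\hat{\mathbf x}_i=\frac1N\sum_k\mathbf x_i^k$.

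**Remark.** All updates have closed forms, and each agent stores $\mathcal O(dL)$ numbers apart from the averaging routine. The inner loop follows communication sliding [5]. Proximal terms centered at earlier averages are used in variance reduction for variational inequalities [10]. Telescoping over accuracy levels and over dyadic intervals is familiar from multilevel Monte Carlo [11] and private counters [12]. The new ingredient is the decomposition (2)–(3), which tolerates biased errors at a cost that is additive over the levels.

### 3.1 Convergence Analysis

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $M$-Lipschitz, and $f$ has a minimizer $\mathbf x^*$ with $|\mathbf x^*|\le R$.

The entrywise gradient bound $D$ of [1] gives $M=\sqrt d\,D$. Write $f^*=f(\mathbf x^*)$. All proofs are in the appendices.

**Theorem 1.** *Under Assumption 1, the outputs of Algorithm 1 satisfy*

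$$\sum_i\nu_i\,\mathbb Ef(\hat{\mathbf x}_i)-f^*\le\frac{2MR}{\sqrt{NJ}}+\frac{5\kappa_\nu MR}N\Big(1+3\sum_{\ell=0}^{L-1}2^\ell\delta_\ell\Big).$$

*The algorithm uses $NJ$ subgradients per agent and $N/2^\ell$ averages of accuracy $\delta_\ell$ for each $\ell<L$.*

**Corollary 1.** *Let Assumption 1 hold and let $\nu$ be uniform. Suppose that, from any starting round and for every $\delta\in(0,1]$, a $\delta$-average can be computed in at most $H\delta^{-p}$ rounds, where $H\ge1$ and $p\ge0$. Then $T$ rounds, with at most one subgradient per agent in each round, give*

$$\frac1n\sum_i\mathbb Ef(\hat{\mathbf x}_i)-f^*\le\frac{4MR}{\sqrt T}+C_pMR\cdot\begin{cases}H/T,&p<1,\\H\ln^2T/T,&p=1,\\(H/T)^{1/p},&p>1,\end{cases}$$

*where $C_p$ depends only on $p$.*

Thus any exponent $p<1$ is as good as geometric convergence. For $p>1$, the communication needed for accuracy $\varepsilon MR$ is a constant multiple of the budget $H\varepsilon^{-p}$ for a *single* $\varepsilon$-average.

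We now turn to arbitrary networks, with no connectivity assumption.

**Definition 2.** For a window $I$, let $\rho_\nu(I)$ be the largest value of $\min\{\nu(S),\nu(S')\}$ over entries $m$ and sets $S,S'\subseteq[n]$ such that no agent of $S$ reaches an agent of $S'$ in entry $m$ during $I$. For $0\le s<t\le T+1$, put

$$w_\nu(s,t)=\rho_\nu(\{s+1,\dots,t-1\})^{-1/2},\qquad\lambda_\nu(t)=\min_{0=t_0<\dots<t_r=t}\ \sum_{j=1}^rw_\nu(t_{j-1},t_j).$$

Here $r$ is free, $0^{-1/2}=\infty$ and $\lambda_\nu(0)=0$. The *effective length* of the graph sequence is

$$\Lambda_T=\sup_\nu\ \lambda_\nu(T+1)/\kappa_\nu .$$

A stretch of time that separates two sets of weight $\rho$ thus counts for at most $1/\sqrt\rho$, however long it lasts.

**Theorem 2.** *Fix any graph sequence and any integer $Q\ge T$. There are weights $\nu$ and a deterministic $T$-round implementation of Algorithm 1, chosen using the graph sequence, that take at most $Q$ subgradients per agent and satisfy, under Assumption 1,*

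$$\sum_i\nu_if(\hat{\mathbf x}_i)-f^*\le\frac{3MR}{\sqrt Q}+C\,\frac{MR\,\ln n\,\ln^2T}{\Lambda_T}.$$

*The constant $C$ is absolute.*

For the converse, call an algorithm *support-respecting* if each agent queries and outputs only points supported on its *active* entries. Initially no entry is active. Entry $m$ becomes active at an agent in one of two ways:

- a subgradient returned to that agent is nonzero in entry $m$;
- in round $t$, the agent has an in-neighbor in $\mathcal G_m(t)$ at which $m$ was active before that round.

The algorithm may be randomized, know the whole graph sequence, and take any number of subgradients between rounds. This is the entrywise analogue of the span conditions in [4, 6]. It includes all methods that start from zero and form entrywise linear combinations of subgradients and messages, such as those of [1, 2] and the implementation in Theorem 2.

**Theorem 3.** *Fix any graph sequence in which each entry's sequence $(\mathcal G_m(t))_t$ is shared by at least $(n+1)(2T+3)$ entries. There are functions satisfying Assumption 1, with subgradient oracles, such that after $T$ rounds of any support-respecting algorithm,*

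$$f(\hat{\mathbf x}_i)-f^*\ge\frac{MR}{12\,\Lambda_T}\qquad\text{for every agent }i.$$

The hypothesis places no restriction on the links. It holds in high dimension when there is no sparsification, and for any random or deterministic sparsifier that selects whole blocks of that size. For all these networks, the best possible communication term is $MR/\Lambda_T$ up to a factor $\mathcal O(\ln n\ln^2T)$.

## 4 Examples

We evaluate the bounds analytically in three settings.

**Jointly connected networks.** Suppose that, for each entry, the union of the graphs over each successive group of $\mathcal B$ rounds is strongly connected. This is the condition from which [1] derives its spectral gap. Three averaging routines need no knowledge of future graphs.

*Push-sum* uses only out-degrees. After $\tau$ rounds, its error at each agent is at most $c\,\sigma^\tau$ times the $\ell_1$ norm of the initial values, where $c$ and $\sigma<1$ depend only on $n$ and $\mathcal B$ [2, Lemma 1]. Running it entrywise, once for each half of $\mathbf v$, satisfies Corollary 1 with $p=1/2$. The error is

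$$\frac{4MR}{\sqrt T}+\mathcal O_{n,\mathcal B}\Big(\frac{MR}T\Big).$$

Compared with [1], the logarithm disappears and the leading term is independent of both the network and the sparsifier.

*Flooding* [13] delivers one agent's vector to everyone in $n\mathcal B$ rounds, since each full group of $\mathcal B$ rounds informs a new agent. Agents that know their indices can therefore average exactly. This gives $H=n^2\mathcal B$ and $p=0$.

*Sampling* floods the vectors of $\lceil\delta^{-2}\rceil$ agents drawn independently and uniformly with a shared seed. Their mean is a $\delta$-average. The cheaper of sampling and exact averaging takes

$$n\mathcal B\min\{n,\lceil\delta^{-2}\rceil\}\le2n^{3/2}\mathcal B/\delta$$

rounds. The network term is then $\mathcal O(MR\,n^{3/2}\mathcal B\ln^2T/T)$. A final flood of one random agent's output gives the same expected error at every agent.

For comparison, the gossip matrices of [6] give a $\delta$-average in $\lceil2\chi\ln(1/\delta)\rceil\le5\chi\delta^{-1/2}$ rounds. Corollary 1 thus also recovers the convex rate of [6].

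**Unequal delays.** Suppose $i$ reaches $i'$ in every entry during every window of $\Delta_{ii'}$ rounds. Let $\bar\Delta=n^{-2}\sum_{i,i'}\Delta_{ii'}$. Then

$$\Lambda_T\ge\frac{T+1}{2+4\bar\Delta}.\tag{6}$$

To see this, choose an agent $o$ for which the numbers $b_i=1+\Delta_{io}+\Delta_{oi}$ have mean $\bar b\le1+2\bar\Delta$. Take $\nu_i\propto1/b_i$, so that $\kappa_\nu^2\sum_i\nu_ib_i^2=\bar b^2$.

If $S$ does not reach $S'$ strictly between rounds $s$ and $t$, then $b_i+b_{i'}\ge t-s$ on $S\times S'$. Hence $b_i\ge(t-s)/2$ throughout one of the two sets. Markov's inequality gives $w_\nu(s,t)\ge\kappa_\nu(t-s)/(2\bar b)$, which proves (6).

For instance, let $n-1$ agents form a complete graph, and let the last agent be linked to them in both directions once every $n$ rounds. Without sparsification, $\bar\Delta\le3$ and $\Lambda_T\ge T/14$. Yet only about $T/n$ successive exact averages can be computed, and contracting every disagreement requires windows of $n$ rounds.

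**Heavy-tailed outages.** Suppose $\rho_\nu(I)\le(\mathcal B/(|I|+1))^a$ for uniform $\nu$ and every window $I$, where the affected agents may change over time. Then $w_\nu(s,t)\ge((t-s)/\mathcal B)^{\min\{1,a/2\}}$, and subadditivity gives

$$\Lambda_T\ge(T/\mathcal B)^{\min\{1,a/2\}}.$$

For every $a>1$, the network term in Theorem 2 is therefore of lower order than $1/\sqrt T$, with only logarithmic dependence on $n$.

## 5 Conclusion

We showed that nonsmooth decentralized optimization with sparsified messages needs no spectral gap, and that the effective length $\Lambda_T$ determines the communication term on each graph sequence up to logarithms.

Several limitations remain. Theorem 2 uses the graph sequence in advance and may spread its subgradient evaluations unevenly over the rounds; Corollary 1 does neither. Theorem 3 covers support-respecting algorithms and block sparsifiers in high dimension. Attaining $\Lambda_T$ on unknown sequences and closing the logarithmic gap are left open.

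## Appendices

Appendices A–C establish three lemmas. Appendices D–F prove the main results.

## A Elaborating on Definition 2

The first lemma turns the effective length into a schedule. Part (b) is a discrete analogue of Frostman's lemma.

**Lemma 1.**

*(a) The value $\Lambda_T$ is finite, and some $\nu$ satisfies $\kappa_\nu\Lambda_T/2\le\lambda_\nu(T+1)\le\sqrt3\,(T+1)$.*

*(b) For every $\nu$ there are $\lfloor\lambda_\nu(T+1)\rfloor$ consecutive windows in $[T]$, called slots, such that the union $I$ of any $b\ge1$ consecutive slots has $\rho_\nu(I)\le b^{-2}$.*

*Proof.* (a) Suppose $\max_i\nu_i\le2/3$. Then some set has weight in $[1/3,2/3]$: take a single agent of weight at least $1/3$, or add agents one at a time if there is none. This set does not reach its complement in an empty window. Hence $w_\nu(s,s+1)\le\sqrt3$ and $\lambda_\nu(T+1)\le\sqrt3(T+1)$.

Otherwise, say $\nu_1=1-\eta$ with $\eta<1/3$. Put $\nu_1'=2/3$ and $\nu_i'=\nu_i/(3\eta)$ for $i>1$. The sets in Definition 2 are disjoint, and the lighter one excludes agent 1. Therefore $\rho_{\nu'}\le\rho_\nu/(3\eta)$ and $\lambda_{\nu'}\ge\sqrt{3\eta}\,\lambda_\nu$. Since $\eta\kappa_\nu^2\ge1/n^2$, we also have

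$$\kappa_{\nu'}^2\le\frac3{2n^2}+3\eta\kappa_\nu^2\le\frac32\cdot3\eta\kappa_\nu^2.$$

Restricting the supremum to $\max_i\nu_i\le2/3$ thus loses at most a factor $\sqrt{3/2}<2$. This proves (a).

(b) For $a=0,\dots,\lfloor\lambda_\nu(T+1)\rfloor$, let $\tau_a=\min\{t\ge1:\lambda_\nu(t)\ge a\}$. The slots are the windows $\{\tau_a,\dots,\tau_{a+1}-1\}$. We have $\lambda_\nu(\tau_a-1)\le a$, and $\lambda_\nu(t)\le\lambda_\nu(s)+w_\nu(s,t)$ by definition. Hence $w_\nu(\tau_a-1,\tau_{a+b})\ge b$, as claimed. ∎

## B Lemma 2 and its proof

The next lemma constructs an approximate average from windows with small $\rho_\nu$.

**Lemma 2.** *Let $h=\lceil\log_2n\rceil+1$. Suppose $2h$ consecutive windows have known graphs, and each satisfies $\rho_\nu(I)\le\rho\le1/4$. Then a $\sqrt{2\rho}$-average can be computed deterministically during these windows.*

*Proof.* Fix an entry. In any one window, a set of weight greater than $\rho$ reaches a set of weight at least $1-\rho$.

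Let $X$ be the set of agents that individually reach weight less than $1-\rho$ during the last $h$ windows. Suppose $\nu(X)>\rho$. Then $X$ reaches weight at least $1-\rho$ in the first of these windows. Split $X$ into two parts of nearly equal cardinality. One part reaches weight at least $(1-\rho)/2>\rho$, so it reaches weight at least $1-\rho$ one window later.

After $h-1$ such splittings, a single agent of $X$ reaches weight at least $1-\rho$. This is a contradiction, so $\nu(X)\le\rho$. The same argument applies to the first $h$ windows with time and edges reversed.

Since $2\rho<1$, some agent $o$ is reached by every member of a set $U$ during the first $h$ windows, and reaches every member of a set $U'$ during the last $h$, where $\nu(U),\nu(U')\ge1-\rho$.

For each agent and time from which $o$ can still be reached by the midpoint, fix a successor with the same property one round later. The successor is the agent itself or an out-neighbor. Agents $i\in U$ start with the partial sum $\nu_i\mathbf v_i$, and the others start with zero. In each round, every partial sum moves to its successor, and sums that meet are added. This uses one broadcast per agent and round.

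At the midpoint, $o$ holds $\sum_{i\in U}\nu_i\mathbf v_i$. It floods this value to $U'$, and the remaining agents output zero. By Cauchy–Schwarz, the squared error in this entry is at most

$$\Big|\sum_{i\notin U}\nu_i\mathbf v_i\Big|^2+\rho\,\Big|\sum_i\nu_i\mathbf v_i\Big|^2\le2\rho\sum_i\nu_i|\mathbf v_i|^2.$$

All entries are treated in parallel. Summing over them proves the lemma. ∎

## C Lemma 3 and its proof

Here we bound the accumulated error of the coupling term. Fix a comparison point $\mathbf z^*$, and let $N_\ell=N/2^\ell$. Define

$$D_{\ell,j}=\bar{\mathbf z}_{\ell,j}-\bar{\mathbf z}_{\ell,j-1}\quad(j\le N_\ell),\qquad D_{\ell,N_\ell+1}=\mathbf z^*-\bar{\mathbf z}_{\ell,N_\ell},\qquad V_\ell=\sum_{j=1}^{N_\ell+1}\|D_{\ell,j}\|^2.$$

The iterates are linear combinations of bounded subgradients and outputs of the averaging routine. By induction, they have finite second moments.

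**Lemma 3.** *For every bounded $\mathbf z^*$, which may depend on the whole run,*

$$\mathbb E\sum_{k=1}^N\langle\Omega\Pi\mathbf z^k-\mathbf g^k,\ \mathbf z^k-\mathbf z^*\rangle\le\sum_{\ell=0}^{L-1}\gamma_\ell\,\mathbb EV_\ell.$$

*Proof.* Fix $\ell$, and abbreviate $b_j=\bar{\mathbf z}_{\ell,j}$ and $c_s=\bar{\mathbf z}_{\ell+1,s}=(b_{2s-1}+b_{2s})/2$. Then (2) reads

$$\mathbf v_{\ell,2s}=2b_{2s-1}-2c_{s-1},\qquad\mathbf v_{\ell,2s-1}=b_{2s-2}-c_{s-2},$$

and in particular $\mathbf v_{\ell,0}=\mathbf 0$. For both $j=2s$ and $j=2s-1$,

$$\mathbf v_{\ell,j}-\mathbf v_{\ell,j-1}=(2b_{j-1}-b_{j-2})-(2c_{s-1}-c_{s-2}).$$

The even case is immediate. In the odd case, both sides equal $b_{2s-2}-2b_{2s-3}+c_{s-2}$.

Take $j=j_\ell(k)$, so that $s=j_{\ell+1}(k)$, and sum over $\ell$. The sum telescopes, and the level-$L$ term vanishes because $j_L(k)=1$. Thus

$$\sum_\ell\big(\mathbf v_{\ell,j_\ell(k)}-\mathbf v_{\ell,j_\ell(k)-1}\big)=2\mathbf z^{k-1}-\mathbf z^{k-2}.\tag{7}$$

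We can also write

$$\mathbf v_{\ell,2s}=2D_{\ell,2s-1}+D_{\ell,2s-2},\qquad\mathbf v_{\ell,2s-1}=D_{\ell,2s-2}+D_{\ell,2s-3}+\tfrac12D_{\ell,2s-4}.$$

Apply $\|\sum_ja_jD_j\|^2\le(\sum_ja_j)\sum_ja_j\|D_j\|^2$ to each expression and sum. A term $\|D_{\ell,j}\|^2$ receives total coefficient at most $8.5$ for odd $j$ and $6.75$ for even $j$. Hence $\sum_{j\le N_\ell}\|\mathbf v_{\ell,j}\|^2\le9V_\ell$.

Let $\mathbf e_{\ell,j}=\hat{\mathbf v}_{\ell,j}-A\mathbf v_{\ell,j}$ and $\mathbf e_{\ell,0}=\mathbf 0$. Definition 1 now gives

$$\mathbb E\sum_{j=1}^{N_\ell}\|\mathbf e_{\ell,j}\|^2\le9\delta_\ell^2\,\mathbb EV_\ell.\tag{8}$$

Since $\mathbf r_{\ell,j}=\Pi\mathbf v_{\ell,j}-\mathbf e_{\ell,j}$, equations (3) and (7) yield

$$\Omega\Pi\mathbf z^k-\mathbf g^k=\Omega\Pi(D_{0,k}-D_{0,k-1})+\Omega\sum_\ell\big(\mathbf e_{\ell,j_\ell(k)}-\mathbf e_{\ell,j_\ell(k)-1}\big).$$

The level-$\ell$ error is constant on each epoch of that level. Summing within epochs, and then by parts, gives

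$$\sum_k\langle\Omega\Pi\mathbf z^k-\mathbf g^k,\mathbf z^k-\mathbf z^*\rangle=-\sum_{k=1}^N\langle\Omega\Pi D_{0,k},D_{0,k+1}\rangle-\sum_\ell2^\ell\sum_{j=1}^{N_\ell}\langle\Omega\mathbf e_{\ell,j},D_{\ell,j+1}\rangle.$$

The first term is at most $V_0$, because $\Omega\Pi$ has norm at most one. By Cauchy–Schwarz and (8), the level-$\ell$ term has expectation at most $3\cdot2^\ell\delta_\ell\,\mathbb EV_\ell$. These coefficients add up to the $\gamma_\ell$ in (4). ∎

## D Proof of Theorem 1

Replacing $f_i(\mathbf x)$ by $f_i(R\mathbf x)/(MR)$, we may assume $M=R=1$. Write $\kappa=\kappa_\nu$ and $F(\mathbf x)=\frac1n\sum_if_i(\mathbf x_i)$. By Cauchy–Schwarz, $F$ is $\kappa$-Lipschitz in $\|\cdot\|$.

Let $\mathbf z^*$ have primal part $\mathbf x^*$ at every agent and dual part $\mathbf y^*=2\Pi\hat{\mathbf x}/\|\Pi\hat{\mathbf x}\|$. Take $\mathbf y^*=\mathbf 0$ if the denominator vanishes. Then $\|\mathbf z^*\|^2\le5$.

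**Local steps.** Put $\Gamma=\sum_\ell\gamma_\ell2^{-\ell}$, and consider one step $\mathbf u\to\mathbf u^+$ of (5). Expanding its quadratic objective around the minimizer gives

$$\begin{aligned}&\nabla f_i(\mathbf u)^\top(\mathbf u^+-\mathbf x^*)+n\nu_i\kappa\big[\varphi_{i,x}^k(\mathbf u^+)-\varphi_{i,x}^k(\mathbf x^*)+\Gamma|\mathbf u^+-\mathbf x^*|^2\big]\\&\qquad=\frac1{2\alpha}\big(|\mathbf u-\mathbf x^*|^2-|\mathbf u^+-\mathbf x^*|^2-|\mathbf u^+-\mathbf u|^2\big).\end{aligned}$$

Convexity and the Lipschitz bound give

$$f_i(\mathbf u^+)-f_i(\mathbf x^*)\le\nabla f_i(\mathbf u)^\top(\mathbf u^+-\mathbf x^*)+2|\mathbf u^+-\mathbf u|.$$

Combine the two displays and use $2s-s^2/(2\alpha)\le2\alpha$. Both $f_i$ and the bracket are convex in $\mathbf u^+$. After averaging over the $J$ steps, we may therefore evaluate them at $\mathbf x_i^k$. The corresponding bracket for $\mathbf y_i^k$ is zero, since $\mathbf y_i^k$ minimizes $\varphi^k_{i,y}$.

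Now sum over $k$ and average over $i$. The distances $|\mathbf u-\mathbf x^*|^2$ telescope, and we obtain

$$\sum_k\big(F(\mathbf x^k)-f^*\big)+\kappa\sum_k\langle\mathbf g^k,\mathbf z^k-\mathbf z^*\rangle+\kappa\sum_\ell\gamma_\ell Z_\ell\le\frac1{2\alpha J}+2\alpha N=2\sqrt{\frac NJ},\tag{9}$$

where

$$Z_\ell=2^{-\ell}\sum_k\Big(\|\mathbf z^k-\bar{\mathbf z}_{\ell,j_\ell(k)-1}\|^2+\|\mathbf z^k-\mathbf z^*\|^2-\|\bar{\mathbf z}_{\ell,j_\ell(k)-1}-\mathbf z^*\|^2\Big).$$

**Proximal terms.** Jensen's inequality on each epoch gives

$$Z_\ell\ge\sum_{j=1}^{N_\ell}\Big(\|D_{\ell,j}\|^2+\|\bar{\mathbf z}_{\ell,j}-\mathbf z^*\|^2-\|\bar{\mathbf z}_{\ell,j-1}-\mathbf z^*\|^2\Big)=V_\ell-\|\mathbf z^*\|^2.\tag{10}$$

**Conclusion.** The operator $\Omega\Pi$ is skew-symmetric, and $\Pi$ annihilates the primal part of $\mathbf z^*$. Hence

$$\sum_k\langle\Omega\Pi\mathbf z^k,\mathbf z^k-\mathbf z^*\rangle=\sum_k\langle\Pi\mathbf x^k,\mathbf y^*\rangle=2N\|\Pi\hat{\mathbf x}\|.$$

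Take expectations in (9), and apply (10) and Lemma 3. The terms $V_\ell$ cancel. By convexity of $F$,

$$\mathbb E\big[F(\hat{\mathbf x})-f^*+2\kappa\|\Pi\hat{\mathbf x}\|\big]\le\frac2{\sqrt{NJ}}+\frac{5\kappa}N\sum_\ell\gamma_\ell.$$

Finally, $f$ is $1$-Lipschitz and $\kappa\ge1$, so

$$\sum_i\nu_if(\hat{\mathbf x}_i)\le F(A\hat{\mathbf x})+\|\Pi\hat{\mathbf x}\|\le F(\hat{\mathbf x})+2\kappa\|\Pi\hat{\mathbf x}\|.$$

This proves the theorem. ∎

## E Proof of the convergence rates

**Proof of Corollary 1.** Let $\theta=2^{-|1-p|/(2+2p)}$ and $\zeta=2^{-|1-p|}\theta^{-p}$. Both are less than one when $p\ne1$. The averages take at most $\sum_\ell N2^{-\ell}H\delta_\ell^{-p}$ rounds. We choose the accuracies as follows.

| Case | $\delta_\ell$ | Bound on $\sum_\ell2^\ell\delta_\ell$ | Bound on communication rounds |
|---|---|---|---|
| $p<1$ | $2^{-\ell}\theta^\ell$ | $1/(1-\theta)$ | $HN/(1-\zeta)$ |
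| $p=1$ | $2^{-\ell}$ | $L$ | $HNL$ |
| $p>1$ | $2^{-\ell}\theta^{L-\ell}$ | $1/(1-\theta)$ | $HN^p/(1-\zeta)$ |

Take the largest $L\ge1$ for which the last column is at most $T/2$. If there is none, the output $\mathbf 0$ has error at most $MR$, which suffices for a large enough $C_p$.

Otherwise $N\le T/2$, and we set $J=\lfloor T/(2N)\rfloor$. The subgradient steps fit into the remaining rounds, and $NJ\ge T/4$. By maximality of $L$, the value $1/N$ is $\mathcal O_p(H/T)$, $\mathcal O(HL/T)$ or $\mathcal O_p((H/T)^{1/p})$ in the three cases. Theorem 1 and $L\le\log_2T$ complete the proof. ∎

**Proof of Theorem 2.** Take $\nu$ and the slots from Lemma 1, and write $\lambda=\lambda_\nu(T+1)$. A window of $2^{\ell+1}$ slots has $\rho_\nu\le4^{-\ell-1}$. By Lemma 2, any $4h2^\ell$ consecutive slots suffice for a $2^{-\ell}$-average. With $\delta_\ell=2^{-\ell}$, Algorithm 1 therefore needs $4hLN$ slots in total.

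If $\lambda<8h$, output $\mathbf 0$, whose error is at most $8hMR/\lambda$. Otherwise take the largest $L\ge1$ with $4hL2^L\le\lambda$. Then

$$\frac1N<\frac{8h(L+1)}\lambda,\qquad N\le\frac{\sqrt3(T+1)}8\le T.$$

Put $J=\lfloor Q/N\rfloor$, so that $Q/2\le NJ\le Q$. Theorem 1 bounds the error by

$$\frac{3MR}{\sqrt Q}+\frac{120\,h(L+1)^2\kappa_\nu MR}\lambda.$$

In both cases the claim follows from $1/\lambda\le\kappa_\nu/\lambda\le2/\Lambda_T$ and $L\le\log_2T$. ∎

## F Proof of Theorem 3

We adapt the chain of absolute values used in [4, 6, 14]. Its links are given different scales and are held by different sets of agents. A separation argument then equalizes the Lipschitz constants. Put $c=MR/(12\Lambda_T)$.

**A chain for fixed weights.** Fix $\nu$, and let $0=t_0<\dots<t_r=T+1$ attain $\lambda=\lambda_\nu(T+1)$. Write $w_j=w_\nu(t_{j-1},t_j)$. For each $j$ there are an entry $m_j$ and sets $S_j,S_j'$, both of weight at least $w_j^{-2}$, such that $S_j$ does not reach $S_j'$ in entry $m_j$ strictly between rounds $t_{j-1}$ and $t_j$.

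Select $2r+1\le2T+3$ distinct entries $x_0,\dots,x_{2r}$, where $x_{2j-1}$ has the same graph sequence as $m_j$. Link $e$ will be held by a set $H_e$ and have a scale $\omega_e$:

$$(H_0,\omega_0)=([n],1),\qquad(H_{2j-1},\omega_{2j-1})=(S_j,w_j),\qquad(H_{2j},\omega_{2j})=(S_j',w_j).$$

Let $\omega_{2r+1}=0$ and $W=\sum_e\omega_e=1+2\lambda\le3\lambda$. For $0\le e\le2r$, define

$$\xi_e^2=\frac{R^2(\omega_e+\omega_{e+1})}{2W},\qquad s_e=\frac{x_e}{\xi_e},\qquad a_{i,e}=\frac{\nu_i\mathbb 1_{\{i\in H_e\}}}{\nu(H_e)},$$

and put $s_{-1}=1$ and $a_{i,2r+1}=0$. The local functions are

$$f_i^\nu(\mathbf x)=nc\sum_{e=0}^{2r}a_{i,e}\,|s_e-s_{e-1}|,$$

with subgradients computed using $\operatorname{sign}(0)=0$. Their average is $c\sum_e|s_e-s_{e-1}|$. It vanishes at $x_e=\xi_e$, a point of norm at most $R$. It is at least $c$ whenever $x_{2r}=0$.

The squared Lipschitz constant of $f_i^\nu$ is at most

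$$P_i^\nu=2n^2c^2\sum_e\frac{a_{i,e}^2+a_{i,e+1}^2}{\xi_e^2}.$$

Since $\sum_ia_{i,e}^2/\nu_i\le\omega_e^2$ and $\lambda\le\kappa_\nu\Lambda_T$,

$$\sum_i\frac{P_i^\nu}{n^2\nu_i}\le\frac{4c^2W}{R^2}\sum_e(\omega_e+\omega_{e+1})\le\frac{72c^2\lambda^2}{R^2}\le\frac{M^2}2\sum_i\frac1{n^2\nu_i}.\tag{11}$$

**The last entry stays inactive.** Let stage $t$ consist of round $t$ and the computation following it. Stage $0$ is the initial computation. A query can activate $x_e$ only at a member of $H_e$ with $s_{e-1}\ne0$, or at a member of $H_{e+1}$ with $s_{e+1}\ne0$.

We show by induction on $j$ that no entry of index at least $2j$ is active anywhere before stage $t_j$. This is trivial for $j=0$.

For $j\ge1$, consider the first activation of an entry of index at least $2j$. It occurs at a member of $S_j'$ where $x_{2j-1}$ is already active. Until then, a query can activate $x_{2j-1}$ only at a member of $S_j$ where $x_{2j-2}$ is active. By induction, this happens no earlier than stage $t_{j-1}$.

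So $S_j$ must reach $S_j'$ in the graph sequence of $m_j$ using rounds after $t_{j-1}$. This is impossible before round $t_j$, which completes the induction. As $t_r=T+1$, every output has $x_{2r}=0$.

**Equalizing the Lipschitz constants.** We claim that the convex hull of the vectors $P^\nu\in\mathbb R^n$ meets the open set $\{P:P_i<M^2\text{ for all }i\}$.

Otherwise, separation gives a nonzero $\mu\ge0$ with $\mu^\top P^\nu\ge M^2\sum_i\mu_i$ for every $\nu$. Choose a strictly positive $\mu'\ge\mu$ with $\sum_i\mu_i'<2\sum_i\mu_i$, and take $\nu_i\propto1/\mu_i'$. Then (11) gives

$$M^2\sum_i\mu_i\le\mu'^\top P^\nu\le\frac{M^2}2\sum_i\mu_i'<M^2\sum_i\mu_i,$$

a contradiction.

By Carathéodory's theorem, there are at most $n+1$ weight vectors $\nu^{(b)}$ and numbers $\theta_b>0$ summing to one such that $\sum_b\theta_bP_i^{\nu^{(b)}}<M^2$ for all $i$. The hypothesis of the theorem lets us place their chains on disjoint groups of entries $\mathbf x^{(b)}$. Define

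$$f_i(\mathbf x)=\sum_b\theta_b\,f_i^{\nu^{(b)}}\!\big(\mathbf x^{(b)}/\sqrt{\theta_b}\big).$$

Each $f_i$ is convex, and its squared Lipschitz constant is at most $\sum_b\theta_bP_i^{\nu^{(b)}}<M^2$. The average $f$ attains its minimum $0$ at a point of squared norm at most $\sum_b\theta_bR^2=R^2$.

The activation argument applies to each chain separately. Every output therefore has objective value at least $\sum_b\theta_bc=c$. ∎
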